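\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\title{Worst-Case Subgraph Counts via Continuous Submodularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How should a limited budget of edges be placed to create as many copies of a fixed graph $H$ as possible? This question is classical in extremal combinatorics. It is also the problem of an adversary who may raise the edge probabilities of a random network. Day and Sarkar conjectured that, for every $H$ and every edge density, it is asymptotically optimal to divide the budget between a clique and a hub, that is, a set of vertices joined to all others. We prove this conjecture. We also show that every optimizer has this form as soon as $H$ has two incident edges. Our starting point is an observation from robust budget allocation: the adversary's objective is nonconvex, but it is continuous supermodular in the probabilities, so that thresholding can only improve it. We combine this with a sharp inequality for the probability that a random vertex set is independent. As a result, the largest number of copies of $H$ in a graph with $n$ vertices and $m$ edges is given, up to a factor $1+O(n/m)$, by an explicit maximization over one real variable.
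\end{abstract}

\section{Introduction}
Counts of small subgraphs are among the most widely used statistics of a network. Their largest possible values have been studied for decades, in combinatorics and in the theory of large deviations \cite{AK,Alon,JOR,CV}.

For large networks the problem is best stated for \emph{graphons}. These are symmetric measurable functions $W:[0,1]^2\to[0,1]$, where $W(x,y)$ is the probability of an edge between $x$ and $y$. The edge density is $|W|=\iint W$, and the density of a finite simple graph $H$ is
\begin{equation}
 t(H,W)=\int_{[0,1]^{V(H)}}\prod_{uw\in E(H)}W(y_u,y_w)\,dy .
\end{equation}
Given an edge budget $\beta\in[0,1]$, we want to find
\begin{equation}\label{eq:intro}
 M_H(\beta)=\max\{t(H,W): |W|=\beta\}.
\end{equation}

There are two natural ways to spend the budget. A \emph{quasi-clique} joins all pairs inside one set. A \emph{quasi-star} joins one set, the hub, to everything. Nagy \cite{Nagy} proposed that one of the two is always optimal. Day and Sarkar \cite{DS} refuted this with a construction that uses a hub and a clique together, and conjectured that their construction solves \eqref{eq:intro} for all $H$ and all $\beta$. The strongest result we know that covers all $H$ and $\beta$ is due to Blekherman and Patel \cite{BP}: the maximum is approached by threshold graphs, in which the neighborhoods are nested. That family is still infinite-dimensional, whereas the conjectured family has one parameter.

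In this work we treat \eqref{eq:intro} as the inner problem of a robust optimization model. Staib and Jegelka \cite{SJ} studied an adversary who perturbs the edge probabilities of an influence graph subject to a budget. They observed that this adversary maximizes a posynomial, that posynomials are continuous supermodular, and that one can therefore pass to a Lov\'asz-type extension and threshold. The density $t(H,W)$ is also a posynomial in the edge probabilities. Thresholding the whole graphon turns out to give no information here. We instead threshold the neighborhoods of a small fraction of the vertices. Different vertices can use different thresholds, so the budget is met exactly.

Our results are as follows.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item We prove the conjecture of Day and Sarkar for every graph and every density, and more generally for positive combinations of subgraph densities (Theorem~\ref{thm:main}).
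\item We show that there are no other optimizers, and deduce stability. The same description holds for the worst case over a D-norm uncertainty set around an Erd\H{o}s--R\'enyi model.
\item We prove a sharp comparison between the probabilities that random vertex sets of two different densities are independent (Lemma~\ref{lem:indep}).
\end{enumerate}

\subsection{Background and Related Work}
The proof draws on submodular optimization and on extremal graph theory, so we review both.

\subsubsection{Submodularity and thresholding}
A function $Q$ on a lattice is \emph{supermodular} if $Q(f\vee g)+Q(f\wedge g)\ge Q(f)+Q(g)$, and then $-Q$ is submodular. Among all random sets with given marginals $g$, the expectation of a supermodular set function is largest for the set $\{g>\theta\}$ with $\theta$ uniform on $[0,1]$. The resulting value is the Lov\'asz extension \cite{Lov83}. Bach \cite{Bach} developed this theory on continuous domains. Staib and Jegelka \cite[Lemma 3.1]{SJ} showed that products of nonnegative nondecreasing functions of separate variables are continuous supermodular, and used thresholding to handle a separable budget constraint.

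\subsubsection{Extremal subgraph counts}
The quasi-clique is optimal for complete graphs by the Kruskal--Katona theorem, and for all graphs spanned by disjoint edges and cycles \cite{Alon}. It is optimal for any given $H$ once $\beta$ is close enough to $1$ \cite{GNPV}. The better of quasi-clique and quasi-star is optimal for the paths with two and four edges \cite{AK,Nagy} and for stars \cite{KRRS,RW}. Janson, Oleszkiewicz and Ruci\'nski \cite{JOR} determined the maximum for every $H$ up to a constant factor. A preprint of Zeng \cite{Zeng}, which we cite from memory, treats the leading order of the Day--Sarkar conjecture as $\beta\to0$. We claim no priority for that limit.

Our proof has three steps, and two of them have precursors. The first shows that every optimizer is a threshold graphon. The existence of one such optimizer follows from \cite{BP}. The second step rescales a corner of the threshold graphon while keeping its area. Kenyon, Radin, Ren and Sadun \cite[Section 4.1]{KRRS} used this move for stars, and we show that it works for all $H$. Local moves on nested step graphons also appear in \cite{Nagy,RW,Balogh}. These two steps leave four vertex classes. The third step removes one class by means of Lemma~\ref{lem:indep}, which we have not seen elsewhere. That lemma is similar in spirit to bounds on the sensitivity of a CNF formula in terms of its density \cite{ST}.

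\subsubsection{Related Problems}
If the budget is measured by relative entropy, \eqref{eq:intro} becomes the upper tail problem of Chatterjee and Varadhan \cite{CV}. Hubs and cliques solve it to leading order in the sparse limit with a fixed relative deviation \cite{BGLZ}. In the dense case, two-block optimizers were recently established for regular $H$ near the phase boundary \cite{Lim}. If subgraph densities are combined with arbitrary signs, the validity of linear inequalities between them is undecidable \cite{HN}.

\section{Extremal and Robust Subgraph Counting}
We write $v(H)$ and $e(H)$ for the numbers of vertices and edges of $H$. The row of a point $x$ is $W_x=W(x,\cdot)$, and its degree is $d_W(x)=\int W_x$. Functions that agree almost everywhere (a.e.) are identified. We sometimes replace $[0,1]$ by an isomorphic probability space.

\subsection{Extremal Optimization}
An \emph{objective} is a finite sum
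\[
 T(W)=\sum_i c_i\,t(H_i,W),\qquad c_i>0 .
\]
It is \emph{nondegenerate} if some $H_i$ has a vertex of degree at least two. A degenerate objective is a polynomial in $|W|$, and leaves nothing to optimize. We consider the problem
\begin{equation}\label{eq:main}
 \begin{array}{ll}
 \text{maximize} & T(W)\\
 \text{s.t.} & |W|=\beta ,
 \end{array}
\end{equation}
and denote its value by $M_T(\beta)$. The maximum is attained, because the space of graphons is compact in the cut distance and subgraph densities are continuous on it \cite{Lov12}.

A \emph{hub--clique graphon} is given by disjoint measurable sets $A$ and $B$. It equals $1$ at $(x,y)$ if $x\in A$, or $y\in A$, or both points lie in $B$, and it equals $0$ otherwise. We denote it by $W_{a,b}$, where $a$ and $b$ are the measures of $A$ and $B$. Its edge density is $2a-a^2+b^2$. For $S\subseteq V(H)$, let $i(S)$ be the number of isolated vertices of $H-S$. Summing over the set $S$ of vertices that are sent to the hub gives
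\begin{equation}\label{eq:formula}
 t(H,W_{a,b})=\sum_{S\subseteq V(H)}a^{|S|}\,(1-a)^{i(S)}\,b^{\,v(H)-|S|-i(S)},
\end{equation}
with $0^0=1$.

\subsection{Robust Optimization}
Suppose that every edge has nominal probability $p$, and that an adversary may raise it as far as $q$, where $0\le p<q\le1$. The graphon version of the D-norm uncertainty set in \cite{SJ} is
\[
 \mathcal X(\beta)=\Big\{W:\ p\le W\le q,\ \iint\frac{W-p}{q-p}\le\beta\Big\}.
\]

\begin{proposition}\label{prop:reduce}
Let $T$ be nondegenerate. Then $M_T$ is strictly increasing. Moreover, $\widetilde T(U)=T(p+(q-p)U)$ is a nondegenerate objective, and the maximizers of $T$ over $\mathcal X(\beta)$ are the graphons $p+(q-p)U$ for which $U$ solves Problem~\eqref{eq:main} for $\widetilde T$.
\end{proposition}
\begin{proof}
Let $|W|<1$ and $0<\eta\le1$. The graphon $W+\eta(1-W)$ is positive, is at least $W$, and exceeds $W$ on a set of positive measure. It therefore has a strictly larger density of every graph with an edge, which proves the first claim. Expanding $\prod(p+(q-p)U)$ over the edges of $H$ gives a nonnegative combination of densities of spanning subgraphs, in which $H$ itself has coefficient $(q-p)^{e(H)}>0$. So $\widetilde T$ is a nondegenerate objective. By the first claim, its maximizers use the whole budget.
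\end{proof}

\section{Structure of the Optimizers}
A first attempt would be to maximize the Lagrangian $T(W)-\lambda|W|$, which is supermodular in $W$. But $t(H,W)\le|W|$ whenever $H$ has an edge, so the Lagrangian is always maximized by $W\equiv0$ or $W\equiv1$. The path of solutions jumps over all intermediate budgets. Jumps of this kind are what the distinctness hypothesis of \cite[Theorem 3.1]{SJ} excludes.

We therefore look at a single vertex. For a graphon $U$ and a function $f$ with values in $[0,1]$, define
\begin{equation}\label{eq:Q}
 Q_U(f)=\sum_i c_i\sum_{v\in V(H_i)}\int\prod_{u\in N(v)}f(y_u)\prod_{uw\in E(H_i-v)}U(y_u,y_w)\,dy ,
\end{equation}
where $N(v)$ is the set of neighbors of $v$, and $y$ is indexed by the vertices other than $v$. This is the contribution of a new vertex with edge probabilities $f$. Radin and Sadun \cite{RS} use a similar functional, called worth, for entropy maximization. The function $Q_U$ is a nonnegative mixture of monomials in $f$, and hence continuous supermodular. We need this property in the following form.

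\begin{lemma}\label{lem:threshold}
If $f$ is a random function with values in $[0,1]$ and pointwise mean $g$, then
\[
 \E\,Q_U(f)\le\int_0^1Q_U(\one\{g>\theta\})\,d\theta .
\]
The inequality holds separately for each monomial in \eqref{eq:Q}.
\end{lemma}
\begin{proof}
For any points $y_1,\dots,y_k$ we have
$\E\prod_jf(y_j)\le\min_jg(y_j)=\int_0^1\prod_j\one\{g(y_j)>\theta\}\,d\theta$.
\end{proof}

A distribution over rows can be realized inside a graphon. Let $U$ be a graphon on $\Omega$. Let $(\varphi_\omega)_{\omega\in\Omega'}$ be a jointly measurable family of functions $\Omega\to[0,1]$, indexed by a cube $\Omega'$ with uniform measure, whose pointwise mean is $d_U$. Give $\Omega$ mass $1-\ep$ and $\Omega'$ mass $\ep$. Let $U[\varphi,\ep]$ be the graphon on their disjoint union that equals $U$ on $\Omega\times\Omega$, equals $\varphi_\omega(y)$ at $(\omega,y)\in\Omega'\times\Omega$, and equals the constant $|U|$ on $\Omega'\times\Omega'$.

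\begin{lemma}\label{lem:exchange}
The graphon $U[\varphi,\ep]$ has edge density $|U|$, and the points of $\Omega$ keep their degrees. There is a constant $C$, depending only on $T$, such that
\[
 T(U[\varphi,\ep])\ge T(U)+\ep G-C\ep^2,\qquad\text{where } G=\E\,Q_U(\varphi)-\int Q_U(U_x)\,dx .
\]
\end{lemma}
\begin{proof}
The first two claims follow from $\E\varphi=d_U$. For the third, split each $t(H_i,U[\varphi,\ep])$ by the number of vertices sent to $\Omega'$. Maps with no such vertex contribute $T(U)-\ep\sum_ic_iv(H_i)t(H_i,U)+O(\ep^2)$ in total, and this sum equals $\int Q_U(U_x)\,dx$. Maps with one such vertex contribute $\ep\,\E Q_U(\varphi)+O(\ep^2)$. All other contributions are nonnegative.
\end{proof}

\subsection{Budget-Constrained Maximization of Subgraph Densities}
We can now state the main result. This section gives the three steps of its proof, and the appendix proves each of them.

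\begin{theorem}\label{thm:main}
Let $T$ be a nondegenerate objective and $0<\beta<1$. Then every maximizer of Problem~\eqref{eq:main} is a hub--clique graphon. Consequently, for every objective $T$ and every $\beta\in[0,1]$,
\begin{equation}\label{eq:value}
 M_T(\beta)=\max\Big\{T(W_{a,b}):\ 0\le a\le1-\sqrt{1-\beta},\ \ b=\sqrt{\beta-2a+a^2}\Big\}.
\end{equation}
\end{theorem}
For $T=t(H,\cdot)$, Equation~\eqref{eq:value} is the conjecture of Day and Sarkar. In the rest of this subsection and in the appendix, $T$ is nondegenerate and $0<\beta<1$.

\paragraph{Nested neighborhoods.}
Let $0<c\le1$ and let $D:(0,c)\to[c,1]$ be nonincreasing. The \emph{staircase} $Y_D$ is the graphon defined for $s\le t$ by
\[
 Y_D(s,t)=\one\{s<c,\ t<D(s)\}.
\]
Thus $(0,c)$ is a clique, $(c,1)$ is an independent set, and $|Y_D|=2\int_0^cD-c^2$. Repeated use of Lemmas~\ref{lem:threshold} and~\ref{lem:exchange} gives the following.

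\begin{proposition}\label{prop:stair}
Every maximizer has the form $W(x,y)=Y_D(\xi(x),\xi(y))$, for a staircase $Y_D$ and a measure-preserving map $\xi:[0,1]\to[0,1]$.
\end{proposition}

\paragraph{Four classes.}
The objective is a posynomial in the width and the height of a corner of the staircase. With the area of the corner fixed, it is convex in the logarithm of the width. So a maximizer has no corner that is free to move in both directions.

\begin{proposition}\label{prop:four}
If $Y_D$ is a maximizer, then there are $0\le a\le c\le h\le1$ such that $D=1$ on $(0,a)$ and $D=h$ on $(a,c)$.
\end{proposition}

\paragraph{Three classes.}
Outside the hub $(0,a)$, such a staircase consists of a clique $(a,c)$ joined to an independent set $(c,h)$, together with isolated points. Subgraph counts in this part are governed by independent sets of subgraphs of $H$. For a graph $F$, let $\pi_F(z)$ be the probability of obtaining an independent set when each vertex is selected independently with probability $z$. For a single edge, $\pi_F(z)=1-z^2$.

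\begin{lemma}\label{lem:indep}
Let $0<z_1<z_2<1$ and $\kappa=\log(1-z_2^2)/\log(1-z_1^2)$. Then every graph $F$ satisfies
\[
 \pi_F(z_2)\ge\pi_F(z_1)^\kappa .
\]
The inequality is strict if $F$ has a vertex of degree at least two.
\end{lemma}
Equality holds for matchings, so the exponent cannot be lowered. The weight $1/\kappa$ does not depend on $F$. This allows us to bound the value of a four-class staircase by a weighted average of the values of two hub--clique graphons.

\begin{proposition}\label{prop:three}
A staircase as in Proposition~\ref{prop:four} with $a<c<h<1$ is not a maximizer.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Measure-preserving maps preserve all subgraph densities, and they pull hub--clique graphons back to hub--clique graphons. By Proposition~\ref{prop:stair} we may therefore assume that the maximizer is a staircase. By Propositions~\ref{prop:four} and~\ref{prop:three}, it has $a=c$, $h=1$ or $h=c$. In the first two cases it is $W_{c,0}$, and in the third it is $W_{a,c-a}$. The graphons in \eqref{eq:value} are exactly the hub--clique graphons of edge density $\beta$. Finally, \eqref{eq:value} is immediate if $T$ is degenerate or $\beta\in\{0,1\}$.
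\end{proof}

\subsection{Application to Robust and Finite Problems}
Proposition~\ref{prop:reduce} and Theorem~\ref{thm:main} together solve the adversary's problem.

\begin{corollary}
If $T$ is nondegenerate and $0<\beta<1$, then every maximizer of $T$ over $\mathcal X(\beta)$ has the form $p+(q-p)W_{a,b}$ with $2a-a^2+b^2=\beta$.
\end{corollary}

Since \eqref{eq:value} is exact at every density, it also applies to sparse finite graphs. Let $N(n,m,H)$ be the largest number of injective homomorphisms from $H$ to a graph with $n$ vertices and $m$ edges. Dividing by the number of automorphisms of $H$ gives the largest number of copies.

\begin{corollary}
Let $v=v(H)$ and $3(v+1)n\le m\le\binom n2$. With $M_H$ given by \eqref{eq:formula} and \eqref{eq:value},
\[
 \Big(1-\frac{3(v+1)n}{m}\Big)^{v}\le\frac{N(n,m,H)}{n^v\,M_H(2m/n^2)}\le1 .
\]
\end{corollary}
\begin{proof}
For the upper bound, view the adjacency matrix as a graphon of edge density $2m/n^2$.

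For the lower bound, let $W_{a,b}$ be optimal and put $\eta=3(v+1)n/m$. Set $(\alpha_1,\alpha_2,\alpha_3)=(1-\eta)n\,(a,b,1-a-b)$. Build a graph with a hub, a clique and a remaining class, of sizes $n_j=\lceil\alpha_j\rceil+v$. It has at most $(1-\eta)n+3(v+1)\le n$ vertices. Its number of edges is at most
\[
 (1-\eta)^2m+\tfrac12\Big[\Big(\sum n_j\Big)^2-\Big(\sum\alpha_j\Big)^2\Big]\le(1-\eta)m+3(v+1)n=m .
\]
When we embed $H$ one vertex at a time, class $j$ always has at least $\alpha_j$ unused vertices. So there are at least $(1-\eta)^vn^v\,t(H,W_{a,b})$ injective homomorphisms. Adding vertices and edges to reach $n$ and $m$ cannot lower this number.
\end{proof}

\paragraph{Stability.}
Let $T$ be nondegenerate and $0<\beta<1$. Suppose that $|W_k|\to\beta$ and $\liminf T(W_k)\ge M_T(\beta)$. Every limit point of $(W_k)$ is then a maximizer. By compactness, the cut distance from $W_k$ to the set of optimal hub--clique graphons tends to zero.

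\paragraph{Decidability.}
By \eqref{eq:formula} and \eqref{eq:value}, the function $M_T$ is semialgebraic. Suppose that $T$ and a polynomial $P$ have rational coefficients. The statement that $T(W)\le P(|W|)$ for all $W$ is then equivalent to a polynomial inequality on the triangle $a,b\ge0$, $a+b\le1$. By Tarski's theorem it is decidable.

\section{An Example}
The following graph of Day and Sarkar \cite{DS} shows that three classes are needed. Let $H$ consist of a triangle, a vertex $u$ joined to one vertex of the triangle, and two leaves attached to $u$. Since $a\le\beta$ and $b\le\sqrt\beta$, the term of $S$ in \eqref{eq:formula} is at most $\beta^{3-(i(S)-|S|)/2}$. The only set with $i(S)>|S|$ is $\{u\}$. Hence $t(H,W_{a,b})=ab^3+O(\beta^3)$, subject to $2a+b^2=\beta+O(\beta^2)$. Theorem~\ref{thm:main} gives
\[
 M_H(\beta)=\tfrac15\big(\tfrac35\big)^{3/2}\beta^{5/2}+O(\beta^3)\qquad\text{as }\beta\to0 .
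\]
Every optimizer spends a fraction $3/5+o(1)$ of the budget on the clique and the rest on the hub. The quasi-clique and the quasi-star achieve only $O(\beta^3)$.

\section{Conclusion}
For any positive combination of subgraph densities, an edge budget is best spent on a hub and a clique. Supermodularity in the edge probabilities forces neighborhoods to be nested, convexity of posynomials leaves four vertex classes, and an inequality for independent sets leaves three.

Several questions remain. We have not classified the graphs $H$ for which the maximum in \eqref{eq:value} is always at an endpoint, so that Nagy's original proposal holds. Our last two steps also rely on the budget being linear and on edges having two endpoints. It would be interesting to find counterparts for ellipsoidal uncertainty sets and for uniform hypergraphs.

\begin{thebibliography}{99}\setlength{\itemsep}{0pt}
\bibitem{AK} R.~Ahlswede and G.~O.~H. Katona. Graphs with maximal number of adjacent pairs of edges. \emph{Acta Math. Acad. Sci. Hungar.}, 32, 1978.
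\bibitem{Alon} N.~Alon. On the number of subgraphs of prescribed type of graphs with a given number of edges. \emph{Israel J. Math.}, 38, 1981.
\bibitem{Bach} F.~Bach. Submodular functions: from discrete to continuous domains. \emph{Math. Program.}, 175, 2019.
\bibitem{Balogh} J.~Balogh, A.~Grzesik, B.~Lidick\'y, T.~Molla, D.~Mubayi and J.~Volec. Maximizing $K_r+I_r$ in graphs with fixed edge density. arXiv:2609.08194, 2026.
\bibitem{BGLZ} B.~B. Bhattacharya, S.~Ganguly, E.~Lubetzky and Y.~Zhao. Upper tails and independence polynomials in random graphs. \emph{Adv. Math.}, 319, 2017.
\bibitem{BP} G.~Blekherman and S.~Patel. Threshold graphs maximise homomorphism densities. \emph{Combin. Probab. Comput.}, 33, 2024.
\bibitem{CV} S.~Chatterjee and S.~R.~S. Varadhan. The large deviation principle for the Erd\H{o}s--R\'enyi random graph. \emph{European J. Combin.}, 32, 2011.
\bibitem{DS} A.~N. Day and A.~Sarkar. On a conjecture of Nagy on extremal densities. \emph{SIAM J. Discrete Math.}, 35, 2021.
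\bibitem{GNPV} D.~Gerbner, D.~T. Nagy, B.~Patk\'os and M.~Vizer. On the maximum number of copies of $H$ in graphs with given size and order. \emph{J. Graph Theory}, 96, 2021.
\bibitem{HN} H.~Hatami and S.~Norine. Undecidability of linear inequalities in graph homomorphism densities. \emph{J. Amer. Math. Soc.}, 24, 2011.
\bibitem{JOR} S.~Janson, K.~Oleszkiewicz and A.~Ruci\'nski. Upper tails for subgraph counts in random graphs. \emph{Israel J. Math.}, 142, 2004.
\bibitem{KRRS} R.~Kenyon, C.~Radin, K.~Ren and L.~Sadun. Multipodal structure and phase transitions in large constrained graphs. \emph{J. Stat. Phys.}, 168, 2017. arXiv:1405.0599.
\bibitem{Lim} S.~Lim, S.~Im, T.~Kim, K.~Nam and H.~Yang. Bipodal optimizers in the upper-tail variational problem for regular subgraph densities. arXiv:2609.15222, 2026.
\bibitem{Lov83} L.~Lov\'asz. Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}. Springer, 1983.
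\bibitem{Lov12} L.~Lov\'asz. \emph{Large Networks and Graph Limits}. American Mathematical Society, 2012.
\bibitem{Nagy} D.~T. Nagy. On the number of 4-edge paths in graphs with given edge density. \emph{Combin. Probab. Comput.}, 26, 2017.
\bibitem{RS} C.~Radin and L.~Sadun. Emergence in graphs with near-extreme constraints. arXiv:2411.14556, 2024.
\bibitem{RW} C.~Reiher and S.~Wagner. Maximum star densities. \emph{Studia Sci. Math. Hungar.}, 55, 2018.
\bibitem{Ryff} J.~V. Ryff. Measure preserving transformations and rearrangements. \emph{J. Math. Anal. Appl.}, 31, 1970.
\bibitem{ST} D.~Scheder and L.-Y. Tan. On the average sensitivity and density of $k$-CNF formulas. In \emph{APPROX-RANDOM}, 2013.
\bibitem{SJ} M.~Staib and S.~Jegelka. Robust budget allocation via continuous submodular functions. In \emph{ICML}, 2017. arXiv:1702.08791.
\bibitem{Zeng} J.~Zeng. Finite-kernel extremizers in sparse extremal graph counting. Preprint, 2026.
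\end{thebibliography}

\appendix

\section{Nested Neighborhoods}
This appendix proves Proposition~\ref{prop:stair}. Let $W$ be a maximizer, defined on $\Omega=[0,1]$.

\subsection{Disjoint Unions of Cliques}
Suppose first that every $H_i$ is a disjoint union of cliques. Let $(\lambda_j)$ be the eigenvalues of $W$ as an integral operator, and let $C_r$ be the cycle of length $r\ge3$. Then
\[
 t(K_r,W)\le t(C_r,W)=\sum_j\lambda_j^r\le\Big(\sum_j\lambda_j^2\Big)^{r/2}=\Big(\iint W^2\Big)^{r/2}\le\beta^{r/2}.
\]
The quasi-clique attains these bounds for all $r$ at once, and densities multiply over components. Since $T$ is nondegenerate, $W$ must attain equality for some $r\ge3$. Then $W$ has rank one and takes values in $\{0,1\}$. So it is the indicator of a set $B\times B$, which is a relabeled staircase with $D\equiv c=\sqrt\beta$.

From now on we may assume that $H=H_1$ has a vertex $v$ with two \emph{nonadjacent} neighbors $u_1$ and $u_2$.

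\subsection{Creating a Dominating Set}
We want Lemma~\ref{lem:threshold} to give a strict gain unless the rows of $W$ are nested. The difficulty is that the relevant coefficients of $Q_W$ may vanish. We first make them positive, at an arbitrarily small cost in the objective.

Fix $0<\delta\le\beta/8$ and let $\Omega_\delta=\{x:d_W(x)\ge\delta\}$. For an integer $k\ge2$, put $U_0=W$ and
\[
 U_{j+1}=U_j[\varphi,1/k],\qquad\varphi_\theta=\one\{d_{U_j}>\theta\},\quad\theta\in[0,1].
\]
Lemma~\ref{lem:threshold}, applied to a random row of $U_j$, shows that $G\ge0$ in each round. By Lemma~\ref{lem:exchange}, the graphon $U=U_k$ satisfies
\begin{equation}\label{eq:cost}
 |U|=\beta,\qquad T(U)\ge T(W)-C/k .
\end{equation}
The original space $\Omega$ has mass at least $1/4$ throughout, and mass $(1-1/k)^k\le1/2$ at the end. Let $K$ be the set of added points, from all rounds, whose label $\theta$ is less than $\delta$. Its mass is at least $\delta/2$. We claim that
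\begin{equation}\label{eq:dominate}
 U=1\ \text{ on }K\times\Omega_\delta,\qquad U\ge\beta\ \text{ on }K\times K .
\end{equation}
Degrees do not change from round to round, which gives the first statement. The set $\{d_W\ge\beta/2\}\subseteq\Omega_\delta$ has Lebesgue measure at least $\beta/2$. So every point of $K$ is created with degree at least $\beta/8\ge\delta$, and is joined with value $1$ to all points of $K$ from later rounds. Two points from the same round are joined with value $\beta$. This proves \eqref{eq:dominate}.

\subsection{Thresholding Pairs of Rows}
For $x,x',y,y'\in\Omega$, write $f=W_x$ and $g=W_{x'}$, and define
\[
 \Gamma(x,x',y,y')=\tfrac12\Big[\min\{f(y)+g(y),\,f(y')+g(y')\}-f(y)f(y')-g(y)g(y')\Big]\ge0 .
\]
Apply Lemma~\ref{lem:exchange} to $U$ with the family
\[
 \varphi_{x,x',\theta}=\one\{(U_x+U_{x'})/2>\theta\},
\]
where $x,x'$ are independent random points of the space of $U$, and $\theta$ is uniform. Its mean is $d_U$, and its gain is
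\[
 G=\E_{x,x'}\Big[\int_0^1Q_U(\varphi_{x,x',\theta})\,d\theta-\frac{Q_U(U_x)+Q_U(U_{x'})}2\Big].
\]
For fixed $x,x'$, apply Lemma~\ref{lem:threshold} to a uniform choice between $U_x$ and $U_{x'}$. It shows that every monomial in \eqref{eq:Q} contributes a nonnegative amount to $G$.

We keep only the term of $(H,v)$. Within it, we keep only the configurations in which $x,x',y_{u_1},y_{u_2}$ lie in $\Omega_\delta$ and all other $y_u$ lie in $K$. By \eqref{eq:dominate}, both $U_x$ and $U_{x'}$ equal $1$ on $K$. So the gain of the monomial is exactly $\Gamma(x,x',y_{u_1},y_{u_2})$. Since $u_1u_2$ is not an edge, its coefficient is at least $\beta^{e(H)}$. Therefore
\[
 G\ge G_0:=c_1\,4^{-4}\,(\delta/2)^{v(H)-3}\,\beta^{e(H)}\int_{\Omega_\delta^4}\Gamma ,
\]
where the integral uses Lebesgue measure. The number $G_0$ does not depend on $k$. Since $W$ is a maximizer, \eqref{eq:cost} and Lemma~\ref{lem:exchange} give $\ep G_0\le C\ep^2+C/k$. Letting $k\to\infty$ and then $\ep\to0$ shows that $G_0=0$. As $\delta$ was arbitrary, $\Gamma=0$ a.e.\ on $\Omega_+^4$, where $\Omega_+=\{d_W>0\}$. Note that $W$ vanishes a.e.\ outside $\Omega_+^2$.

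We have $2\Gamma\ge\min\{f(y),f(y')\}-f(y)f(y')$, and the right side is positive when $f(y)$ and $f(y')$ both lie in $(0,1)$. So $W$ takes values in $\{0,1\}$. Write $N_x=\{y:W(x,y)=1\}$. If $y\in N_x\setminus N_{x'}$ and $y'\in N_{x'}\setminus N_x$, then $\Gamma=1/2$. Hence, for a.e.\ pair $(x,x')$, one of $N_x$ and $N_{x'}$ contains the other up to a null set.

\subsection{Relabeling}
Every bounded measurable function on $[0,1]$ is a.e.\ the composition of its nonincreasing rearrangement with a measure-preserving map \cite{Ryff}. Write $d_W=d^*\circ\xi$ in this way. For a.e.\ pair with $\xi(x)<\xi(x')$, we have $d_W(x)\ge d_W(x')$, and thus $N_{x'}\subseteq N_x$ up to a null set. By Fubini's theorem and symmetry, for a.e.\ $y$ the set
\[
 \{(x,x'):\ \xi(x)<\xi(x'),\ x\notin N_y,\ x'\in N_y\}
\]
is null. Let $L=\{x:\xi(x)<d_W(y)\}$. The displayed set contains $(L\setminus N_y)\times(N_y\setminus L)$. These two factors have equal measure, because $L$ and $N_y$ do. So both are null.

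It follows that $W(x,y)=\one\{\xi(x)<d^*(\xi(y))\}$ a.e. By symmetry, $W$ is the pullback under $\xi$ of the indicator of
\[
 Y=\{(s,t):\ s<d^*(t),\ t<d^*(s)\}.
\]
This set is symmetric and closed downwards. Put $c=\sup\{s:(s,s)\in Y\}$, which is positive since $\beta>0$. Then $Y$ contains $(0,c)^2$ and misses $(c,1)^2$. For $s<c$, let $D(s)$ be the length of the section of $Y$ at $s$. Then $\one_Y=Y_D$ a.e., which proves Proposition~\ref{prop:stair}. \qed

\section{Reduction to Four Classes}
Throughout this appendix $c$ is fixed. Every change to $D$ preserves $\int D$, and hence the edge density.

\subsection{Rescaling a Corner}
\begin{lemma}\label{lem:corner}
Let $0\le s_0<s_1<s_2\le c$ and $c\le l<h<u\le1$. Suppose that $D\ge u$ on $(0,s_0)$, that $D=h$ on $(s_0,s_1)$, and that $D=l$ on $(s_1,s_2)$. Put $\sigma=(s_1-s_0)(h-l)$. For $\sigma/(u-l)\le x\le s_2-s_0$, define
\[
 D_x=\begin{cases}
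 l+\sigma/x&\text{on }(s_0,s_0+x),\\
 l&\text{on }(s_0+x,s_2),\\
 D&\text{elsewhere.}
 \end{cases}
\]
Then $T(Y_{D_x})>T(Y_D)$ for one of the two extreme values of $x$.
\end{lemma}
\begin{proof}
Each $D_x$ is nonincreasing and has the same integral as $D$. We recover $D$ at the interior value $x=s_1-s_0$. So it suffices to show that $T(Y_{D_x})$ is strictly convex in $\log x$.

Let $P=(s_0,s_2)$ and $R=(l,u)$. These intervals are disjoint. Let $Y^+$ be the staircase obtained by setting $D=u$ on $P$. In $Y^+$, all points of $P$ have neighborhood $(0,u)$, and all points of $R$ have neighborhood $(0,s_2)$. The graphon $Y_{D_x}$ differs from $Y^+$ only between $P$ and $R$. There it keeps exactly the pairs between $P'=(s_0,s_0+x)$ and $R'=(l,l+\sigma/x)$.

Send the vertices of a graph $H$ to independent uniform points. Condition on which vertices land in $P$, on which land in $R$, and on the positions of all others. This determines whether the map is a homomorphism to $Y^+$. Suppose that it is. Let $i$ be the number of vertices in $P$ with an $H$-neighbor in $R$, and let $j$ be the number of vertices in $R$ with an $H$-neighbor in $P$. The map is a homomorphism to $Y_{D_x}$ exactly when these vertices lie in $P'$ and $R'$, respectively. This has conditional probability
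\[
 \Big(\frac{x}{s_2-s_0}\Big)^i\Big(\frac{\sigma}{x(u-l)}\Big)^j .
\]
Hence $T(Y_{D_x})=\sum_{r\in\mathbb Z}\gamma_rx^r$, a finite sum with $\gamma_r\ge0$.

Take a vertex of degree $d\ge2$ in one of the graphs of $T$. Sending it to $R$ and all other vertices to $P$ gives a homomorphism to $Y^+$ with $i=d$ and $j=1$. So $\gamma_{d-1}>0$, and the sum is strictly convex in $\log x$.
\end{proof}

\begin{lemma}\label{lem:interval}
Let $I\subseteq(0,c)$ be an open interval. We can replace $D$ on $I$ by a step function with the same integral, so that $D$ remains nonincreasing with values in $[c,1]$ and $T(Y_D)$ does not decrease.
\end{lemma}
\begin{proof}
Let $u=\sup_ID$ and $u'=\inf_ID$. Let $\mathcal D$ be the set of nonincreasing functions that agree with $D$ outside $I$, take values in $[u',u]$ on $I$, and have the same integral as $D$. Let $\mathcal D_0\subseteq\mathcal D$ consist of those that equal $u$ on an initial segment of $I$, possibly empty, and are constant on the rest of $I$. The set $\mathcal D_0$ is nonempty and compact in $L^1$, and $T(Y_D)$ is $L^1$-continuous in $D$. So the objective attains a maximum $T_0$ on $\mathcal D_0$.

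Consider a member of $\mathcal D$ that is a step function on $I$, with at least two values below $u$ there. Apply Lemma~\ref{lem:corner} to the two highest such steps inside $I$. Either the higher step is raised to $u$, or the two steps merge. In both cases we stay in $\mathcal D$, the objective increases, and the number of values below $u$ drops. After finitely many moves we reach $\mathcal D_0$.

Thus every member of $\mathcal D$ that is a step function on $I$ has value at most $T_0$. Averaging $D$ over finer and finer partitions of $I$ gives such functions converging to $D$. Hence $T(Y_D)\le T_0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:four}}
\begin{proof}
Suppose first that $D$ is a step function with at least two values below $1$. Let $l<h$ be its two lowest values. Let $u$ be its next value above $h$, or $1$ if there is none. Lemma~\ref{lem:corner} then contradicts maximality. So the proposition holds for step functions. In particular, a maximizing step function has at most one jump.

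Now suppose that $D$ is not a.e.\ equal to a step function. Since it is monotone, it takes infinitely many values at its points of continuity. Choose small intervals around four such points with distinct values, and complete them to a finite partition of $(0,c)$ into intervals. The averages of $D$ over the parts take at least four distinct values.

Apply Lemma~\ref{lem:interval} to each part in turn. The result is a maximizing step function with the same averages. But a step function with at most one jump has at most three distinct averages over the parts. This is a contradiction.
\end{proof}

\section{Reduction to Three Classes}
Fix $0<z_1<z_2<1$, and let $\kappa>1$ be defined by $1-z_2^2=(1-z_1^2)^\kappa$.

\subsection{Stars with a Real Number of Leaves}
For the star with $\theta$ leaves, $\pi_F(z)=1-z+z(1-z)^\theta$. We first prove Lemma~\ref{lem:indep} for this expression, allowing $\theta$ to be real.

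\begin{lemma}\label{lem:star}
For every real $\theta>1$,
\[
 1-z_2+z_2(1-z_2)^\theta>\big(1-z_1+z_1(1-z_1)^\theta\big)^\kappa .
\]
Moreover, $\rho:=(1-z_2)/(1-z_1)^\kappa>1$.
\end{lemma}
\begin{proof}
Let $\ell(z)=-\log(1-z)$, and write $\ell_j=\ell(z_j)$ and $r_j=(1-z_j)/z_j$. For $\theta\ge0$, let $\Phi(\theta)$ be the logarithm of the left side minus the logarithm of the right side. Then $\Phi(0)=\Phi(1)=0$, and $\Phi(\theta)\to\log\rho$ as $\theta\to\infty$. Both claims follow if $\Phi'>0$ on $[1,\infty)$. We compute
\[
 \Phi'(\theta)=\frac{\kappa\ell_1}{1+r_1e^{\ell_1\theta}}-\frac{\ell_2}{1+r_2e^{\ell_2\theta}} .
\]

We first treat $\theta=1$. Put $A(z)=z\ell(z)/(1+z)$ and $B(z)=-\log(1-z^2)$. Since $\kappa=B(z_2)/B(z_1)$,
\[
 \Phi'(1)=B(z_2)\Big[\frac{A(z_1)}{B(z_1)}-\frac{A(z_2)}{B(z_2)}\Big].
\]
Differentiation gives
\[
 \frac{A'(z)}{B'(z)}=\frac12+\frac1{2(1+z)}\cdot\frac{(1-z)\ell(z)}z,
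 \qquad\frac{(1-z)\ell(z)}z=1-\sum_{k\ge1}\frac{z^k}{k(k+1)} .
\]
The two factors in the product are positive and strictly decreasing on $(0,1)$, so $A'/B'$ is strictly decreasing. Because $A(0)=B(0)=0$, the ratio $A(z)/B(z)$ is the average of $A'/B'$ over $(0,z)$ with weight $B'>0$. It is therefore strictly decreasing too, and $\Phi'(1)>0$.

In general, $\Phi'(\theta)$ has the sign of
\[
 \nu(\theta)=\kappa\ell_1\big(1+r_2e^{\ell_2\theta}\big)-\ell_2\big(1+r_1e^{\ell_1\theta}\big).
\]
Since $\Phi(0)=\Phi(1)$ and $\Phi'(1)>0$, the function $\nu$ is negative somewhere in $(0,1)$ and positive at $1$. So $\nu'(\theta_0)>0$ for some $\theta_0<1$. As $\ell_2>\ell_1$, the function $e^{-\ell_1\theta}\nu'(\theta)$ is increasing, and hence $\nu'>0$ on $[\theta_0,\infty)$. Thus $\nu(\theta)\ge\nu(1)>0$ for all $\theta\ge1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:indep}}
\begin{proof}
We use induction on $v(F)$. If $F$ has no edges, both sides equal $1$. Otherwise let $v$ be a vertex of maximum degree $d\ge1$. Let $F'=F-v$, and let $F''$ be obtained from $F'$ by deleting the neighbors of $v$. Conditioning on whether $v$ is selected gives
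\[
 \pi_F(z)=(1-z)\,\pi_{F'}(z)+z(1-z)^d\,\pi_{F''}(z).
\]
Put $u=\pi_{F''}(z_1)/\pi_{F'}(z_1)$. Since $F''$ is an induced subgraph of $F'$, we have $u\ge1$. Apply the induction hypothesis to $F'$ and $F''$, and divide by $\pi_{F'}(z_1)^\kappa$. It remains to show that
\begin{equation}\label{eq:step}
 1-z_2+z_2(1-z_2)^du^\kappa\ge\big(1-z_1+z_1(1-z_1)^du\big)^\kappa ,
\end{equation}
with strict inequality if $d\ge2$. Define the real number $\theta\le d$ by $(1-z_1)^du=(1-z_1)^\theta$.

Suppose that $\theta>1$. Then $(1-z_2)^du^\kappa=(1-z_2)^\theta\rho^{d-\theta}\ge(1-z_2)^\theta$. Lemma~\ref{lem:star} now gives \eqref{eq:step} with strict inequality.

Suppose that $\theta\le1$, and put $w=(1-z_1)^{\theta-1}\ge1$. Then $(1-z_2)^du^\kappa=(1-z_2)\,w^\kappa\rho^{d-1}$, so \eqref{eq:step} reads
\[
 (1-z_2)\big(1+z_2w^\kappa\rho^{d-1}\big)\ge(1-z_1)^\kappa(1+z_1w)^\kappa .
\]
We have $\rho^{d-1}\ge1$, strictly if $d\ge2$. So it is enough to prove the weak inequality with this factor removed. At $w=1$ it is then an equality, by the definition of $\kappa$. For $w\ge1$, the logarithm of the ratio of the left side to the right side has derivative
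\[
 \kappa\Big[\frac{z_2w^\kappa}{1+z_2w^\kappa}-\frac{z_1w}{1+z_1w}\Big]>0
\]
with respect to $\log w$. This proves \eqref{eq:step}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:three}}
\begin{proof}
Put $z_1=(h-c)/(h-a)\in(0,1)$ and $\mu=(h-a)^2(1-z_1^2)>0$, and define
\[
 y(z)=\sqrt{\mu/(1-z^2)} .
\]
Since $y(z_1)=h-a<1-a$, there is $z_2\in(z_1,1)$ with $y(z_2)=1-a$.

For $0\le z\le z_2$, define a graphon $V_z$ as follows. It has the hub $(0,a)$. Outside the hub, a clique of measure $(1-z)y(z)$ is completely joined to an independent set of measure $z\,y(z)$, and there are no other edges. Its edge density is $2a-a^2+\mu$ for every $z$. The given staircase is $V_{z_1}$, so this density equals $\beta$. The graphon $V_0$ is $W_{a,\sqrt\mu}$, and $V_{z_2}$ is a quasi-star.

For a graph $H$ and $S\subseteq V(H)$, let $F_S$ be $H-S$ with its isolated vertices removed. Consider a map that sends exactly the vertices of $S$ to the hub. It is a homomorphism to $V_z$ if and only if two conditions hold. All vertices of $F_S$ must land in the clique or the independent set, and those in the independent set must be independent in $F_S$. Therefore
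\begin{equation}\label{eq:expand}
 t(H,V_z)=\sum_{S\subseteq V(H)}a^{|S|}(1-a)^{i(S)}\mu^{v(F_S)/2}\,R_{F_S}(z),
 \qquad R_F(z)=\frac{\pi_F(z)}{(1-z^2)^{v(F)/2}} .
\end{equation}
The coefficients are nonnegative and do not depend on $z$, and $R_F(0)=1$. Lemma~\ref{lem:indep} and the weighted arithmetic--geometric mean inequality give
\[
 R_F(z_1)\le R_F(z_2)^{1/\kappa}\le\Big(1-\frac1\kappa\Big)R_F(0)+\frac1\kappa R_F(z_2).
\]
The first inequality is strict if $F$ has a vertex of degree at least two. Since $T$ is nondegenerate, this is the case for the term $S=\emptyset$ of some $H_i$, and that term has a positive coefficient in \eqref{eq:expand}. Summing over $S$ and $i$ yields
\[
 T(V_{z_1})<\Big(1-\frac1\kappa\Big)T(V_0)+\frac1\kappa T(V_{z_2})\le M_T(\beta).
\]
So $V_{z_1}$ is not a maximizer.
\end{proof}

\end{document}
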